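# Kalman-based Stochastic Gradient Method: A Proof of the Stop Condition without Inverses or Laws of Large Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalman-based stochastic gradient descent (kSGD) stops once its estimated covariance is small. The theorem of Patel that justifies this rule makes two claims: (1) the estimated covariance eventually bounds the true error covariance from both sides, and (2) it tends to zero almost surely. We derive both claims from a single identity for the Kalman gain. The first follows from a linear recursion that preserves semidefiniteness. The second follows because the gain tends to zero, so the limiting matrix annihilates every accumulation point of the regressors. The proof inverts no matrix, uses no law of large numbers, keeps the original constants, and needs no moments of the regressors. We also give a short, standard proof of the companion theorem on insensitivity to conditioning, with an exponentially small failure probability.

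## 1. Introduction

In streaming regression, one estimates a parameter $\beta\in\mathbb R^n$ from a sum of losses
$$\sum_{k}\tfrac12\,(Y_k-X_k^T\beta)^2$$
whose terms can each be read only once. Patel [12] studies a weighted recursive least squares method for this problem, called kSGD. The method maintains a matrix $M_k$ and stops when its trace is small. The main theorem of [12], Theorem 4.3, justifies this rule. A proof of it has two tasks: (1) comparing $M_k$ with the true error covariance, and (2) showing that $M_k\to0$.

For the first task, [12] computes $M_k^{-1}$ by the Sherman–Morrison–Woodbury formula, solves the error recursion in closed form, and bounds the covariance of the solution.

For the second task, [12] cuts the data into random blocks that span $\mathbb R^n$. It studies the resulting renewal process in four lemmas and applies the Borel–Cantelli lemma to the smallest eigenvalues of the blocks. The shortest alternative known to us keeps the formula for $M_k^{-1}$ and applies the strong law of large numbers to it, as Bercu, Godichon and Portier do for a stochastic Newton method [2, Lemma 6.1 and Remark 6.1]. Related analyses use matrix concentration [6] or a martingale strong law [11]. All of these arguments show that the inverse grows.

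Here we work with $M_k$ itself and start from the identity $M_kX_k=\gamma_k^2G_k$, where $G_k$ is the gain and $\gamma_k^2$ is the tuning parameter. This has the following benefits.

1. The comparison of covariances becomes a sign check in one linear recursion, which never has to be solved.
2. The convergence $M_k\to0$ becomes a statement about monotone sequences. Its only probability estimate is $(1-p)^r\to0$ for $0<p\le1$.
3. The second moment assumption on the regressors is not needed.

The ingredients are classical. The gain identity and the Joseph form of the covariance update are textbook facts [1, 4]. Comparing the computed and actual covariances of a mistuned filter through their recursions goes back to Nishimura [10] and Heffes [7]; see [9] for recent work. The monotone limit of $M_k$ is a familiar object in recursive least squares [3, 8]. Our contribution is to assemble these into a proof by means of two observations: $M_k^2$ solves the homogeneous covariance recursion, and the vanishing of the gain identifies the limit of $M_k$. No result of [12] is assumed.

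In §2, we state the model. In §3, we define the method and record its identities. In §4, we prove the main theorem, then treat conditioning and the tuning parameters. In §5, we compare the proofs, and §6 concludes. Theorems and corollaries are numbered like their counterparts in [12].

## 2. The Linear Regression Problem

The main theorem needs two assumptions, which are Assumptions 1 and 4 of [12].

**Assumption A.** The vectors $X,X_1,X_2,\ldots\in\mathbb R^n$ are independent and identically distributed, and $Y_k=X_k^T\beta^*+\epsilon_k$. The errors $\epsilon_k$ are independent and identically distributed, have mean zero and variance $\sigma^2\in(0,\infty)$, and are independent of the regressors.

**Assumption B.** For each $v\ne0$, $\mathbb P[X^Tv=0]<1$.

Let $S$ be the support of $X$, the set of points all of whose neighborhoods have positive probability. The complement of $S$ is a countable union of null balls, so $X\in S$ almost surely. By Assumption B, no nonzero vector is orthogonal to $S$. Hence **$S$ contains a basis of $\mathbb R^n$**.

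*Remark 1.* The main theorem of [12] also assumes $\mathbb E\|X\|^2<\infty$. We will not use this.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the semidefinite order on symmetric matrices.

## 3. kSGD & Its Gain

Fix $\beta_0\in\mathbb R^n$ and $M_0=I$. With
$$s_k=\gamma_k^2+X_k^TM_{k-1}X_k,\qquad G_k=\frac{M_{k-1}X_k}{s_k},\qquad A_k=I-G_kX_k^T,$$
the kSGD updates are
$$\beta_k=\beta_{k-1}+G_k(Y_k-X_k^T\beta_{k-1}),\qquad M_k=A_kM_{k-1}.$$
Let $\mathcal F_k=\sigma(X_1,\ldots,X_k)$. Each tuning parameter $\gamma_k^2$ is deterministic or, more generally, $\mathcal F_k$-measurable (see §4.3). We require constants $\delta,\Delta$ with
$$0<\delta^2\le\gamma_k^2\le\Delta^2<\infty\qquad\text{for all }k.\tag{3.1}$$

The following lemma holds all the algebra we need about the method.

**Lemma 3.1.** *Each $M_k$ is symmetric positive semidefinite, $s_k\ge\delta^2$, and*
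$$M_{k-1}-M_k=s_kG_kG_k^T,\tag{3.2}$$
$$M_kX_k=\gamma_k^2G_k,\tag{3.3}$$
$$M_k=A_kM_{k-1}A_k^T+\gamma_k^2G_kG_k^T.\tag{3.4}$$

*Proof.* Suppose $M_{k-1}$ is symmetric positive semidefinite, so that $s_k\ge\delta^2$. Since $X_k^TM_{k-1}=s_kG_k^T$, the update of $M_k$ is (3.2), and $M_k$ is symmetric. Next,
$$M_kX_k=M_{k-1}X_k-G_k\,X_k^TM_{k-1}X_k=s_kG_k-(s_k-\gamma_k^2)G_k,$$
which is (3.3). Multiplying $I=A_k^T+X_kG_k^T$ on the left by $M_k$ now gives (3.4). In particular $M_k\succeq0$, which closes the induction. ∎

## 4. Analysis

The error and its true covariance are
$$E_k=\beta_k-\beta^*,\qquad \mathcal M_k=\mathbb E[E_kE_k^T\mid\mathcal F_k].$$
By Assumption A, conditioning on $\mathcal F_k$ amounts to fixing the regressors and averaging over the noise. For fixed regressors, $E_k$ is affine in $\epsilon_1,\ldots,\epsilon_k$, so $\mathcal M_k$ is finite.

### 4.1. Convergence of the Covariance and Parameter Estimates

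We first compare $\mathcal M_k$ with $M_k$ at every step. The bound is inequality (4.5) of [12]. We obtain it by noting that $M_k$, $\mathcal M_k$ and $M_k^2$ obey the same recursion up to one scalar.

**Lemma 4.1.** *Under Assumption A and (3.1), for every $k$,*
$$\frac{\sigma^2}{\Delta^2}\,(M_k-M_k^2)\preceq\mathcal M_k\preceq\frac{\sigma^2}{\delta^2}\,M_k+\|E_0\|^2M_k^2.$$

*Proof.* We have $E_k=A_kE_{k-1}+G_k\epsilon_k$. For fixed regressors, $A_k$ and $G_k$ are constant, and $\epsilon_k$ is centered and independent of $E_{k-1}$. Therefore
$$\mathcal M_k=A_k\mathcal M_{k-1}A_k^T+\sigma^2G_kG_k^T.$$
Also $M_k^2=M_kM_k^T=A_kM_{k-1}^2A_k^T$. Together with (3.4), these show that for any constants $a,b$, the matrices $R_k=\mathcal M_k-aM_k-bM_k^2$ satisfy
$$R_k=A_kR_{k-1}A_k^T+(\sigma^2-a\gamma_k^2)\,G_kG_k^T,\qquad R_0=E_0E_0^T-(a+b)I.$$

- If $a=\sigma^2/\Delta^2$ and $b=-a$, then $R_0\succeq0$ and $\sigma^2-a\gamma_k^2\ge0$. Hence every $R_k\succeq0$.
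- If $a=\sigma^2/\delta^2$ and $b=\|E_0\|^2$, then $R_0\preceq0$ and $\sigma^2-a\gamma_k^2\le0$. Hence every $R_k\preceq0$. ∎

The second lemma is deterministic and holds for any sequence of regressors.

**Lemma 4.2.** *Under (3.1), $M_k$ converges to a matrix $M_\infty$, and $M_\infty x=0$ for every subsequential limit $x$ of $(X_k)$.*

*Proof.* By Lemma 3.1, the matrices $M_k$ decrease and are positive semidefinite, so they converge. Thus $s_kG_kG_k^T\to0$ by (3.2). Since $s_k\ge\delta^2$, it follows that $G_k\to0$. By (3.3) and $\gamma_k^2\le\Delta^2$, we get $M_kX_k\to0$. Along a subsequence with $X_k\to x$, this reads $M_\infty x=0$. ∎

It remains to observe that the regressors accumulate at every point of a basis.

**Theorem 4.3.** *Under Assumptions A and B and condition (3.1), $M_k\to0$ almost surely. Furthermore, with probability one, for each $\eta>0$ there is a $K$ such that*
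$$\frac{1-\eta}{\Delta^2}\,M_k\preceq\frac1{\sigma^2}\,\mathcal M_k\preceq\frac{1+\eta}{\delta^2}\,M_k\qquad\text{for all }k\ge K.$$

*Proof.* Fix $x\in S$. For each integer $m\ge1$, the ball of radius $1/m$ about $x$ has some probability $p>0$. The probability that $X_m,X_{m+1},\ldots$ all miss this ball is $\lim_{r\to\infty}(1-p)^r=0$. So, almost surely, $x$ is a subsequential limit of $(X_k)$, and $M_\infty x=0$ by Lemma 4.2. Applying this to the $n$ vectors of a basis in $S$ gives $M_\infty=0$ almost surely.

Since $M_k^2\preceq\|M_k\|M_k$, Lemma 4.1 gives both inequalities as soon as $\|M_k\|\le\eta$ and $\|E_0\|^2\|M_k\|\le\eta\sigma^2/\delta^2$. When $M_k\to0$, these hold for all large $k$. ∎

*Remark 2.* As in [12], the index $K$ depends on the outcome, and $M_0=I$ is a convenience. For a general $M_0\succ0$, replace $M_k^2$ by $M_kM_0^{-1}M_k$ and $\|E_0\|^2$ by $E_0^TM_0^{-1}E_0$ in Lemma 4.1. Then finish with $M_kM_0^{-1}M_k\preceq\|M_0^{-1}\|\|M_k\|M_k$.

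Convergence of the parameter estimate follows at once.

**Corollary 4.4.** *Under the same hypotheses, $\mathbb E[\|E_k\|\mid\mathcal F_k]\to0$ and $\mathbb E[\beta_k\mid\mathcal F_k]\to\beta^*$ almost surely.*

*Proof.* By Jensen's inequality and Theorem 4.3,
$$\|\mathbb E[E_k\mid\mathcal F_k]\|\le\mathbb E[\|E_k\|\mid\mathcal F_k]\le(\operatorname{tr}\mathcal M_k)^{1/2}\to0.\qquad∎$$

### 4.2. Insensitivity to Conditioning

The proof of the main theorem is complete. We add the companion result of [12], which identifies the limit of $kM_k$ for bounded regressors and is stated there with failure probability $O(k^{-3+\upsilon})$, $\upsilon\in(0,1)$. We use Chernoff's standard argument [5], and claim no novelty for it.

Write $Q_*=\mathbb E[XX^T]$, which is positive definite by Assumption B.

**Theorem 4.5.** *Let Assumptions A and B hold, let $X$ be bounded, and let $\gamma_k^2=\gamma^2\in(0,\infty)$ be constant. For each $\eta\in(0,1)$ there is a $\rho\in(0,1)$ such that, for $k\ge4\gamma^2\|Q_*^{-1}\|/\eta$,*
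$$\frac{\gamma^2(1-\eta)}{k}\,Q_*^{-1}\preceq M_k\preceq\frac{\gamma^2(1+\eta)}{k}\,Q_*^{-1}$$
*with probability at least $1-2n^2\rho^k$.*

*Proof.* Let $H_k=I+\gamma^{-2}\sum_{j\le k}X_jX_j^T$. If $M_{k-1}H_{k-1}=I$, then (3.3) gives $M_kH_k=A_k+G_kX_k^T=I$. By induction, $M_k=H_k^{-1}$. Hence $(k/\gamma^2)\,Q_*^{1/2}M_kQ_*^{1/2}$ is the inverse of
$$W_k=I+\frac{\gamma^2}{k}Q_*^{-1}+\frac1k\sum_{j\le k}Z_j,\qquad Z_j=Q_*^{-1/2}X_jX_j^TQ_*^{-1/2}-I.$$
Suppose every entry of $k^{-1}\sum_{j\le k}Z_j$ is at most $\eta/(4n)$ in absolute value. Then $\|W_k-I\|\le\eta/2$, so the eigenvalues of $W_k^{-1}$ lie in $[1-\eta,1+\eta]$, as required.

Each of the $2n^2$ variables $U=\pm(Z_1)_{il}-\eta/(4n)$ is bounded and has negative mean. Thus $\mathbb Ee^{tU}<1$ for some small $t>0$. By Markov's inequality, a sum of $k$ independent copies of $U$ is positive with probability at most $(\mathbb Ee^{tU})^k$. Let $\rho$ be the largest of these $2n^2$ expectations and take a union bound. ∎

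Now let $D(\beta)$ be the expected loss $\frac12\mathbb E(Y_1-X_1^T\beta)^2$, so that
$$D(\beta)-D(\beta^*)=\tfrac12(\beta-\beta^*)^TQ_*(\beta-\beta^*).$$

**Corollary 4.6.** *Under the hypotheses of Theorem 4.5, for each $\eta\in(0,1)$ there is a $\rho\in(0,1)$ such that, with probability $1-O(\rho^k)$,*
$$\frac{n\sigma^2(1-\eta)}{2k}\le\mathbb E[D(\beta_k)\mid\mathcal F_k]-D(\beta^*)\le\frac{n\sigma^2(1+\eta)}{2k}.$$

*Proof.* Work on the event of Theorem 4.5 with $\eta/4$ in place of $\eta$. There $\|M_k\|\le2\gamma^2\|Q_*^{-1}\|/k$. For $k$ beyond a deterministic threshold, Lemma 4.1 with $\delta^2=\Delta^2=\gamma^2$ therefore gives
$$(1-\eta/4)^2\,\frac{\sigma^2}{k}\,Q_*^{-1}\preceq\mathcal M_k\preceq(1+\eta/4)^2\,\frac{\sigma^2}{k}\,Q_*^{-1}.$$
The quantity to be bounded is $\frac12\operatorname{tr}(Q_*^{1/2}\mathcal M_kQ_*^{1/2})$, and $(1\pm\eta/4)^2\in[1-\eta,1+\eta]$. ∎

*Remark 3.* The factor $\frac12$ comes from the definition of $D$. It is omitted in Corollary 4.6 of [12].

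### 4.3. Conditions on Tuning Parameters

Can the tuning parameters depend on the responses? The answer differs for the two claims of Theorem 4.3.

1. The convergence $M_k\to0$ allows any dependence, because Lemma 4.2 holds path by path. It therefore covers the truncated adaptive rules of [12, §4.4].
2. The comparison with $\mathcal M_k$ needs a restriction. Ours, $\mathcal F_k$-measurability, is used tacitly in [12, Lemma 4.2], where $M_k$ and the $\gamma_j^2$ are taken outside a conditional expectation.

To see that (3.1) alone does not suffice for the comparison, take $n=1$, $X=1$ and $\beta^*=\beta_0=0$, and let the $\epsilon_k$ be fair signs. Put $\gamma_k^2=1$ when $Y_k=1$ and $\gamma_k^2=2$ otherwise. Then
$$\beta_k=\frac{\sum_{j\le k}\gamma_j^{-2}Y_j}{1+\sum_{j\le k}\gamma_j^{-2}}\to\frac{1/4}{3/4}=\frac13\qquad\text{almost surely}.$$
Since $\mathcal F_k$ is trivial and $|\beta_k|\le1$, we get $\mathcal M_k\to1/9$, although $M_k\to0$.

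## 5. Comparison of Proofs

Table 1 lists what each proof of Theorem 4.3 requires. The middle column is the proof of [12] with its renewal argument replaced by the strong law, in the manner of [2].

**Table 1.** Requirements of three proofs of Theorem 4.3.

| | Patel [12] | Strong law variant | This paper |
|---|---|---|---|
| Formula for $M_k^{-1}$ | yes | yes | no |
| Closed forms for $E_k$ and $\mathcal M_k$ | yes | yes | no |
| Lower bound on a smallest eigenvalue | yes | yes | no |
| Probabilistic input for $M_k\to0$ | four renewal lemmas, Borel–Cantelli | strong law of large numbers | $(1-p)^r\to0$ |
| Moments of $X$ | second | second, or a truncation step | none |

The strong law variant is short only because it quotes a substantial theorem. That theorem also yields the rate $M_k=O(1/k)$, which Theorem 4.3 does not assert. Our argument forgoes the rate, and Lemmas 3.1, 4.1 and 4.2 are all that it needs.

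## 6. Conclusion

The identity $M_kX_k=\gamma_k^2G_k$ accounts for both parts of the kSGD stop condition. It (1) puts the estimated and true covariances into the same order-preserving recursion, and (2) turns the vanishing of the gain into the vanishing of $M_\infty$ on the support of the regressors. This proves the main theorem of [12] with its original constants and one assumption fewer.
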